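\documentclass{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage[linesnumbered]{algorithm2e}

\newcommand\MI[3]{MI^{#3}(#1,#2)}
\newcommand\OPT{\mathit{OPT}}

\begin{document}

\title{The Capacity Gap of the Energetic Reasoning Checker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The checker of Energetic Reasoning (ER) is an incomplete feasibility test for the Cumulative constraint. We ask how much capacity an instance may really need once this test has accepted it. For $n$ activities with interval domains, fixed processing times and fixed heights not exceeding the capacity, the worst ratio between the needed and the accepted capacity is $\Theta(\log n)$. Its leading term tends to $\frac32\log_2 n$ as heights become small compared with the capacity. For arbitrary heights the leading constant lies between $2$ and $3.2$. The same ratio is $\Theta(n)$ for Time-Table Edge-Finding, and it remains $\Theta(\log n)$ when the ER filtering rule is added to the checker.
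\end{abstract}

\section{Introduction}

In the Cumulative Scheduling Problem (CuSP), a set $\mathcal A$ of $n$ activities shares one resource without preemption. An activity $a$ has a processing time $p_a$ and a height $h_a$, both fixed positive integers. Its start $s_a$ ranges over a finite interval of integers, and it ends at $e_a=s_a+p_a$. A schedule fits in capacity $C$ if its \emph{load} never exceeds $C$:
\[
\forall t\in\mathbb Z:\quad \sum_{a\,:\,s_a\le t<e_a}h_a\le C .
\]

Solvers model this problem with the \textsf{Cumulative} constraint~\cite{AB}. Since it is NP-hard, they rely on incomplete tests, among which the checker of Energetic Reasoning (ER) is one of the strongest~\cite{BLN,ELT}. Derrien and Petit~\cite{DP13} reduced the number of intervals that it examines. They also suggested using the checker without the ER filtering rule, next to a Time-Table propagator~\cite{LBC}. On their 100 random instances this combination proved optimality 72 times, against 7 times with Time-Table Edge-Finding (TTEF)~\cite{V}. Such a solver entrusts all its energy reasoning to the checker, so it is natural to ask what the checker guarantees. \emph{If it accepts an instance with capacity $C$, how much capacity can the instance really need?}

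We show that, when no height exceeds $C$, the worst case is $\Theta(C\log n)$. For unit heights and $n\ge C$ it is
\[
\tfrac32\,C\log_2(n/C)\ \pm\ O(C+\log n).
\]
The constant $\frac32$ is also the limit for heights at most $\varepsilon C$, as $\varepsilon\to0$. For unrestricted heights we place the constant between $2$ and $3.2$, but we do not determine it. Finally, TTEF can be wrong by a factor $\Theta(n)$, while the ER filtering rule leaves the order $\log n$ unchanged. In this worst-case sense, the step from TTEF to the checker matters much more than the step from the checker to full ER.

\section{Background}

We write $\underline x$ and $\overline x$ for the bounds of a variable $x$, and $x^+=\max(0,x)$ for a number $x$. Logarithms are in base $2$. Let $h=\max_a h_a$ and $H=\sum_a h_a$, and let $\OPT$ be the least capacity in which some schedule fits. A \emph{placement} of $a$ is an interval $[s,s+p_a)$ with $\underline{s_a}\le s\le\overline{s_a}$. All placements contain the \emph{mandatory part} $[\overline{s_a},\underline{e_a})$, which may be empty. The least overlap of a placement with $[t_1,t_2]$ is the \emph{minimum intersection}
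\[
\MI{t_1}{t_2}{a}=\min\bigl(p_a,\ t_2-t_1,\ \underline{e_a}-t_1,\ t_2-\overline{s_a}\bigr)^+ .
\]

\begin{proposition}[ER checker~\cite{BLN,ELT}]
If $\OPT\le C$, then for all integers $t_1\le t_2$,
\begin{equation}\label{eq:ER}
\sum_{a\in\mathcal A}h_a\,\MI{t_1}{t_2}{a}\le C\,(t_2-t_1).
\end{equation}
\end{proposition}

We say that the checker \emph{accepts with capacity $C$} if $h\le C$ and (\ref{eq:ER}) holds on all intervals. The \emph{gap} of a test is the supremum of $\OPT/C$ over the instances with at most $n$ activities and $h\le C$ that it does not refute. No gap exceeds $n$, because $\OPT\le H$.

\paragraph{\bf Interval bounds}
For unit heights, condition (\ref{eq:ER}) goes back to the bound of Fern\'andez and Bussell on the number of processors~\cite{FB}. Much work has gone into making it cheaper, through fewer intervals~\cite{DP13,DP14}, near-linear checkers~\cite{CSJP,OQ} and quadratic filtering~\cite{CPSJ}. Chen, Megow and Schewior~\cite{CMS} characterize the \emph{preemptive} optimum by a similar condition on unions of intervals. They also use it to build non-preemptive schedules within a constant factor when release dates and deadlines have the same order. For general instances, grouping activities by processing time gives the ratio $O(\log(p_{\max}/p_{\min}))$ against $\OPT$, even online~\cite{LLW}.

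\paragraph{\bf The time-indexed relaxation}
A \emph{fractional schedule} gives each activity a probability distribution over its placements, and its load at $t$ is the expected load. For unit heights, randomized rounding~\cite{RT} bounds the gap of this linear program by $O(\log n/\log\log n)$, and Chuzhoy et al.~\cite{CGKN} show that this is tight. See~\cite{MS} for recent approximation algorithms.

These results do not bound the gap of the checker by anything better than $n$ in terms of $n$ alone. Indeed, $p_{\max}/p_{\min}$ may be exponential, and the linear program is stronger than (\ref{eq:ER}). We know of no earlier answer to the following two questions.
\begin{enumerate}
\item What is the gap of the checker?
\item How does it compare with the gaps of TTEF and of ER filtering?
\end{enumerate}

\section{A Logarithmic Guarantee}

\begin{theorem}\label{th:upper}
If the checker accepts with capacity $C\le H$, then
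\begin{align}
\OPT&\le C\Bigl(\tfrac32\log\frac HC+7\Bigr)+8h\,(\log n+3),\label{eq:main}\\
\OPT&\le C\,(3.2\log n+52).\label{eq:general}
\end{align}
\end{theorem}

We first construct a fractional schedule by duality, and then round it. The factor $\frac32$ comes from the first step.

\paragraph{\bf Prices}
A \emph{price} $\mu$ gives positive masses to finitely many integer time points, its \emph{atoms}. Let $m$ be its total mass. Let $w_a(\mu)$ be the least mass of a placement of $a$, and put $W(\mu)=\sum_a h_aw_a(\mu)$. By linear programming duality, the least peak load of a fractional schedule is the maximum of $W(\mu)/m$ over all prices. For a set $Q$ of atoms, $|Q|$ is its mass and $\mu_Q$ is the restriction of $\mu$ to $Q$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:split}
Suppose that the checker accepts with capacity $C$ and that $\mu$ has at least two atoms. The atoms can be partitioned into \emph{pieces} $Q_0,\dots,Q_k$, each made of consecutive atoms, such that $Q_0$ is a single atom, $|Q_i|\le|Q_0|+\dots+|Q_{i-1}|$ for $i\ge1$, and
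\[
W(\mu)\le 3Cm+\sum_{i}W(\mu_{Q_i}).
\]
\end{lemma}

To find the pieces, we lay the atoms side by side on the interval $(0,m)$. With $F(t)=\mu((-\infty,t))$, atom $t$ occupies $(F(t),F(t+1))$. The values of $F$ are called \emph{cuts}. If $v\in(0,m)$ is not a cut, $X(v)$ is the atom that occupies $v$. The function $X$ is nondecreasing. Points at which we evaluate it are never cuts, unless stated otherwise.

A \emph{cluster} is an interval $K=(b^-,b^+)$ between two cuts, with two \emph{markers} $y^-$ and $y^+$ such that $y^-\le X(v)\le y^+$ on $K$. Algorithm~\ref{algo} maintains a partition of the atoms into clusters, together with a \emph{level} $\tau$. A point $v>b^+$ is \emph{visible} from $K$ if no cluster meeting $(b^+,v]$ is heavier than $K$. The cluster $K$ \emph{attracts} an atom $t$ on its right if the points of $t$ are visible and
\[
t\le y^++\tau\,\bigl(F(t+1)-b^+\bigr).
\]
The definitions and the merge on the left are mirror images of those on the right.

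\begin{algorithm}[ht]
Make each atom $t$ a cluster with $y^-=y^+=t$, and set $\tau=0$\;
\While{there are at least two clusters}{
Raise $\tau$, if necessary, to the first value at which some cluster $K=(b^-,b^+)$ attracts some atom $t$, say on its right\;
Let $Q=(q,q')$ be the cluster containing $t$, $P=(b^+,q')$ and $u=q'-b^+$\;
$y'=\max\bigl(y^++\tau u,\ \sup_{v\in P}\,[X(v)+\tau(q'-v)]\bigr)$\;\label{line:marker}
$K$ \emph{absorbs} the clusters of $P$ and becomes $(b^-,q')$, with markers $y^-$ and $y'$\;
}
\caption{Clustering the atoms of a price.}\label{algo}
\end{algorithm}

A heaviest cluster sees its neighbours, so the algorithm ends with a single cluster. All merges take place at positive levels, and no cluster absorbs a heavier one.

\begin{lemma}\label{lem:algo}
The following properties hold, as well as their mirror images.
\begin{enumerate}
\item[(i)] Every merge satisfies $y^++\tau u\le y'\le y^++2\tau u$.
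\item[(ii)] Just before the first merge at a level $\tau$, we have $X(v)\ge y^++\tau(v-b^+)$ for every cluster and every point $v>b^+$ visible from it.
\end{enumerate}
\end{lemma}

\begin{proof}
In the situation of (ii), the level has just been raised, and the current clusters attract nothing at slightly smaller levels. This gives (ii) by continuity.

For (i), extend $X$ to the two ends of a cluster by $X(b^\pm)=y^\pm$. We prove at the same time that every cluster $K$ satisfies
\begin{equation}\label{eq:inv}
X(v')-X(v)\le\tau\,(|K|+v'-v)\qquad\text{for } b^-\le v<v'\le b^+ .
\end{equation}
This holds initially and survives an increase of $\tau$. Consider a merge on the right. Put $Z(v)=X(v)-\tau v$, $\zeta=y^+-\tau b^+$ and $z=F(t+1)$. Attraction means that $t-\tau z\le\zeta$. We claim that
\begin{align}
Z(v')&\le\zeta+\tau\,\bigl(q'-\min(v',q)\bigr)&&\text{for }v'\in P,\label{eq:up}\\
Z(v)&\ge\zeta-\tau|K|-\tau\,(v-b^+)^+&&\text{for }v\in[b^-,b^+)\cup P.\label{eq:low}
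\end{align}
If $v'<z$, then $X(v')\le t$, so $Z(v')\le\zeta+\tau(z-v')$. If $v'>z$, apply (\ref{eq:inv}) in $Q$ to $v'$ and a point tending to $z$ from the left. This gives $Z(v')\le\zeta+\tau(q'-q)$, and (\ref{eq:up}) follows. For $v<b^+$, (\ref{eq:low}) is (\ref{eq:inv}) in $K$. For $v\in P$, $X(v)$ exceeds the last atom of $K$, which is at least $y^+-\tau|K|$ by (\ref{eq:inv}). This proves (\ref{eq:low}).

Line~\ref{line:marker} sets $y'-\tau q'=\max(\zeta,\sup_PZ)$. By (\ref{eq:up}) this lies between $\zeta$ and $\zeta+\tau u$, which is (i).

It remains to restore (\ref{eq:inv}). Pairs in $[b^-,b^+)$ satisfy it already. For the other pairs, it suffices to bound $\zeta-Z(v)$ and $Z(v')-Z(v)$ by $\tau(|K|+u)$ for all $v\in[b^-,b^+)\cup P$ and $v'\in P$. The first bound follows from (\ref{eq:low}). For the second there are three situations.
\begin{enumerate}
\item If $v\ge v'$, then $Z(v')-Z(v)\le\tau(v-v')\le\tau u$, since $X$ is nondecreasing.
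\item If $q<v<v'$, then $Z(v')-Z(v)\le\tau|Q|\le\tau u$, by (\ref{eq:inv}) in $Q$.
\item Otherwise $\max(v,b^+)\le\min(v',q)$, and we subtract (\ref{eq:low}) from (\ref{eq:up}).\qed
\end{enumerate}
\end{proof}

\begin{proof}[of Lemma~\ref{lem:split}]
Run Algorithm~\ref{algo} and trace the last cluster back through the absorbing clusters. This gives a chain $K_0\subset\dots\subset K_r$, where $K_0$ is an atom $x_0$. At \emph{step} $i$, the cluster $K_{i-1}$ absorbs a mass $u_i$ at level $\tau_i$ and becomes $K_i$. The pieces are $K_0$ and the clusters absorbed during these steps, in that order. They satisfy the condition on masses. Every cluster ever formed is either some $K_i$ or a subset of one piece.

For $v$ outside $K_0$, let $\tau(v)$ be the level of the step that absorbs $v$. It does not decrease as $v$ moves away from $K_0$. Let $b_i^+$ and $y_i^+$ be the right end and the right marker of $K_i$. Line~\ref{line:marker} gives, by induction on $i$,
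\begin{equation}\label{eq:marker}
y_i^+-X(v)\ge\int_v^{b_i^+}\tau(v')\,dv'\qquad\text{for $v\in K_i$ to the right of $K_0$.}
\end{equation}

\paragraph{The intervals.}
Let $\alpha_0=\beta_0=x_0$. If step $i$ is on the right, put
\[
\alpha_i=\alpha_{i-1}-\tau_iu_i,\qquad \beta_i=\beta_{i-1}+2\tau_iu_i .
\]
If it is on the left, exchange the coefficients $1$ and $2$. By Lemma~\ref{lem:algo}(i), the time interval $[\alpha_i,\beta_i]$ contains both markers of $K_i$. For $1\le i\le r$, give it the weight $\omega_i=1/\tau_i-1/\tau_{i+1}\ge0$, where $1/\tau_{r+1}=0$. Summation by parts yields
\begin{equation}\label{eq:length}
\sum_i\omega_i\,(\beta_i-\alpha_i)=3\sum_iu_i\le3m .
\end{equation}
We will charge the \emph{loss} $L_a=w_a(\mu)-\sum_iw_a(\mu_{Q_i})$ of each activity to these intervals.

\paragraph{Locating the loss.}
Fix $a$ with $L_a>0$. Put $w=w_a(\mu)$, $v_1=F(\underline{e_a})$ and $v_2=F(\overline{s_a})$. Within $(0,m)$, every placement occupies an interval of length at least $w$ that starts no later than $v_2$ and ends no earlier than $v_1$. For an endpoint $b$ of a piece, let
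\[
\kappa(b)=w-(v_1-b)^+-(b-v_2)^+ .
\]
We claim that $L_a\le\kappa(b)$ for some such $b$. Suppose first that some endpoint $b$ lies between $v_1$ and $v_2$, in either order and possibly equal to one of them. Then $\kappa(b)=w-(v_1-v_2)^+$. This is at least $L_a$, because $(v_1-v_2)^+$ is the mass of the mandatory part. Otherwise $v_1$ and $v_2$ are interior to one piece $Q=(b,b')$. Then $w_a(\mu_Q)\ge\min(w,v_1-b,b'-v_2)$, so $L_a\le\max(\kappa(b),\kappa(b'))$.

Fix such an endpoint $b$ and write $\kappa=\kappa(b)>0$. Since $w\le v_1$ and $w\le m-v_2$, we have $0<b<m$. Put
\[
c_1=\min(v_1,b),\qquad c_2=\max(v_2,b),\qquad R=(c_1-\kappa,\ c_2+\kappa).
\]
The definition of $\kappa$ gives $\kappa\le w$ and $R\subseteq(v_1-w,v_2+w)\subseteq(0,m)$. Moreover,
\begin{equation}\label{eq:chain}
X(v')-X(v)\le p_a\qquad\text{for $v<v'$ in $R$ with $v'-v\le\kappa$.}
\end{equation}
Indeed, if $v>v_2$, both atoms lie in the latest placement. If $v<v_2$, then $\underline{s_a}\le X(v)<\overline{s_a}$. The placement starting at $X(v)+1$ has mass at least $w$, so $X(v')$ is not beyond its last time point $X(v)+p_a$.

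Let $x_a$ be the atom just before $c_1$ and $x_a'$ the atom just after $c_2$. Then
\begin{equation}\label{eq:atoms}
x_a<x_a',\qquad x_a<\underline{e_a},\qquad x_a'\ge\overline{s_a}.
\end{equation}
Let $j\ge1$ be the first step such that $K_j$ contains both atoms. By symmetry we assume that step $j$ is on the right. Then this step absorbs $x_a'$, and $x_a\ge\alpha_{j-1}$.

\paragraph{The activity is long enough.}
We prove that
\begin{equation}\label{eq:long}
p_a\ge\int_{c_2}^{c_2+\kappa}\tau(v)\,dv .
\end{equation}
Let $\tau^*$ be the value of $\tau(\cdot)$ just before $c_2+\kappa$, which is its maximum on $(c_2,c_2+\kappa)$. Stop the algorithm just before its first merge at level $\tau^*$. Let $K=(b^-,b^+)$ be a heaviest cluster among those that meet $R$. All points of $R$ outside $K$ are visible from $K$. We distinguish three positions of $K$, with $\epsilon>0$ tending to $0$.

\paragraph{Case 1: $b^+\le c_2$.}
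The points $b^+-\epsilon$ and $b^++\kappa-\epsilon$ belong to $R$, and $X(b^+-\epsilon)\le y^+$. By (\ref{eq:chain}) and Lemma~\ref{lem:algo}(ii), $p_a\ge\tau^*(\kappa-\epsilon)$. Hence $p_a\ge\tau^*\kappa$, which implies (\ref{eq:long}).

\paragraph{Case 2: $b^-\ge c_1$.}
The mirror argument, applied to $b^-+\epsilon$ and $b^--\kappa+\epsilon$, gives $p_a\ge\tau^*\kappa$ again.

\paragraph{Case 3: $b^-<c_1$ and $b^+>c_2$.}
Now $b$ is interior to $K$, so $K$ is one of the $K_i$. It has not yet absorbed the points just before $c_2+\kappa$, so $b^+<c_2+\kappa$. By (\ref{eq:chain}), Lemma~\ref{lem:algo}(ii) and (\ref{eq:marker}),
\[
p_a\ge X(c_2+\kappa-\epsilon)-X(c_2+\epsilon)\ge\tau^*(c_2+\kappa-\epsilon-b^+)+\int_{c_2+\epsilon}^{b^+}\tau(v)\,dv .
\]
This completes the proof of (\ref{eq:long}).

\paragraph{Charging the loss.}
Let $E_{a,i}=\min(p_a,\ x_a-\alpha_i,\ \beta_i-x_a')^+$. For $i\ge j$, let $d_i$ be the integral of $\tau(\cdot)$ over $(c_2,b_i^+)$. By (\ref{eq:marker}), $\beta_i-x_a'\ge d_i$. Each step on the right lowers $\alpha$ by the integral of $\tau(\cdot)$ over the points that it absorbs. Hence $x_a-\alpha_i\ge\alpha_{j-1}-\alpha_i\ge d_i$. Together with (\ref{eq:long}), this gives
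\[
E_{a,i}\ge\int_{c_2}^{\min(b_i^+,\,c_2+\kappa)}\tau(v)\,dv\qquad(i\ge j).
\]
Multiply by $\omega_i$ and sum over $i\ge j$. A point $v\in(c_2,c_2+\kappa)$ is counted from the step that absorbs it onwards, so its total weight is $1/\tau(v)$. Therefore
\begin{equation}\label{eq:charge}
\sum_i\omega_iE_{a,i}\ge\kappa\ge L_a .
\end{equation}

\paragraph{Conclusion.}
Fix $i$ and draw $\theta$ uniformly in $[0,1)$. The integers $t_1=\lfloor\alpha_i+\theta\rfloor$ and $t_2=\lceil\beta_i-\theta\rceil$ satisfy $t_1\le x_0\le t_2$, and the mean of $t_2-t_1$ is $\beta_i-\alpha_i$. For each $a$ with $L_a>0$, (\ref{eq:atoms}) gives
\[
\MI{t_1}{t_2}{a}\ge\min(p_a,\ x_a-t_1,\ t_2-x_a')^+=\lceil E_{a,i}-\theta\rceil ,
\]
and the last term has mean $E_{a,i}$. Averaging (\ref{eq:ER}), we get $\sum_{a:L_a>0}h_aE_{a,i}\le C(\beta_i-\alpha_i)$. With (\ref{eq:charge}) and (\ref{eq:length}), this yields $\sum_ah_aL_a\le3Cm$.\qed
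\end{proof}

\paragraph{\bf A fractional schedule}
The condition on masses in Lemma~\ref{lem:split} allows the small-to-large argument familiar from union by size. A split costs $3C$ per unit of mass, and nearly every unit brings two bits of entropy.

\begin{lemma}\label{lem:frac}
If the checker accepts with capacity $C\le H$, some fractional schedule has load at most $C(\frac32\log(H/C)+7)$.
\end{lemma}

\begin{proof}
Let $g_a(\mu)\ge0$ be $w_a(\mu)$ minus the mass of the mandatory part of $a$, and put $G(\mu)=\sum_ah_ag_a(\mu)$. By (\ref{eq:ER}) on unit intervals, the mandatory parts have total height at most $C$ at each time. Hence $W(\mu)\le Cm+G(\mu)$. The mass of a mandatory part is additive over pieces, so Lemma~\ref{lem:split} also holds with $G$ in place of $W$.

Remove the mandatory part from the earliest and the latest placement of $a$. This leaves two disjoint intervals, each of mass at least $g_a(\mu)$. Hence $g_a(\mu)\le m/2$, and $g_a(\mu)=0$ if $\mu$ has one atom. Similarly, a piece $Q$ with $g_a(\mu_Q)>0$ meets both intervals, which at most one piece can do. Define
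\[
\eta(\mu)=\frac1C\sum_{a\,:\,g_a(\mu)>0}h_a .
\]
Since $g_a(\mu)\ge g_a(\mu_Q)$, we obtain $\sum_i\eta(\mu_{Q_i})\le\eta(\mu)$.

Let $f(\eta)=\frac32$ for $\eta\le3$, and $f(\eta)=\frac32\log(16\eta-8)$ for $\eta>3$. We prove $G(\mu)\le Cm\,f(\eta)$, where $\eta=\eta(\mu)$, by induction on the number of atoms. For $\eta\le3$ this follows from $g_a(\mu)\le m/2$.

For $\eta>3$, apply Lemma~\ref{lem:split}. List in order the pieces $Q$ with $\eta(\mu_Q)>3$. Let $m_1,\dots,m_l$ be their masses and $\eta_1,\dots,\eta_l$ their values of $\eta$. Let $m_0$ be the total mass of the other pieces, which include $Q_0$. Then $m_i\le m_0+\dots+m_{i-1}$ for $i\ge 1$, and by induction
\begin{equation}\label{eq:rec}
G(\mu)/C\le3m+\tfrac32m_0+\sum_{i=1}^lm_if(\eta_i).
\end{equation}

\paragraph{Case 1: $l\le1$.}
Here $m_0\ge m/2$. The right side of (\ref{eq:rec}) is at most $m\,(3+\frac34+\frac12f(\eta))$. This is at most $mf(\eta)$, because $f(\eta)>\frac32\log40>\frac{15}2$.

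\paragraph{Case 2: $l\ge2$.}
The binary entropy of $x\in[0,\frac12]$ is at least $2x$. With $S_i=m_0+\dots+m_i$ and $x=m_i/S_i$, this reads
\[
2m_i\le S_i\log S_i-S_{i-1}\log S_{i-1}-m_i\log m_i .
\]
Summing, we get $2(m-m_0)\le\sum_{i=0}^lm_i\log(m/m_i)$. Substitute this in (\ref{eq:rec}) and use the concavity of the logarithm:
\begin{align*}
G(\mu)/C&\le\tfrac32\Bigl(m_0\log\frac{8m}{m_0}+\sum_{i=1}^lm_i\log\frac{(16\eta_i-8)\,m}{m_i}\Bigr)\\
&\le\tfrac32\,m\log\Bigl(8+\sum_{i=1}^l(16\eta_i-8)\Bigr)\ \le\ mf(\eta).
\end{align*}

\paragraph{Conclusion.}
As $\eta\le H/C$, every price satisfies $W(\mu)/m\le C(1+\frac32\log(16H/C))$. The lemma follows by duality.\qed
\end{proof}

\paragraph{\bf Rounding}
The last step uses standard tools. It follows the grouping and iterated rounding of Karmarkar and Karp~\cite{KK}; see~\cite{BK} for a related use in scheduling. Say that a fractional schedule has \emph{excess} $D$ if it has $n+D$ placements of positive probability. Excess $0$ means an ordinary schedule.

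\begin{lemma}\label{lem:round}
A fractional schedule of excess $D>0$ can be changed into one of excess less than $D/2$, raising each load by at most $8h\min(1,n/D)$.
\end{lemma}

\begin{proof}
Let $n'\le\min(n,D)$ be the number of activities that use several placements, and let $S$ be the set of these placements. The \emph{weight} of a placement is its probability times its height. The total weight $V$ of $S$ is at most $hn'$. Put $\gamma=4V/D$.

Sort $S$ by increasing start and cut it greedily into groups. A group consists of a first element and as many followers as possible with total weight at most $\gamma$. The followers of a group and the first element of the next one weigh more than $\gamma$. Hence the number of groups other than the last is less than $V/\gamma=D/4$. Form a second system of groups in the same way, sorting by decreasing end.

Consider all probabilities on $S$ that sum to $1$ for each activity and preserve the weight of every group. The equation of the last group of each system is redundant, so this nonempty polytope has fewer than $n'+D/2$ defining equations. At a vertex, fewer than $n'+D/2$ variables are positive, so the excess is less than $D/2$.

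The load of $S$ at $t$ is the weight of the placements with start at most $t$, plus the weight of those with end greater than $t$, minus $V$. Each of these two sets is a prefix of one of the orders. A prefix cuts at most one group, and it can only gain the weight of the remaining followers of that group. Thus the load rises by at most $2\gamma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Start from Lemma~\ref{lem:frac} and apply Lemma~\ref{lem:round} repeatedly. The rounds with $D>n$ add at most $16h$ in total, since their bounds decrease geometrically with $D$. At most $\log n+1$ rounds remain, each adding at most $8h$. This proves (\ref{eq:main}).

For (\ref{eq:general}), stop as soon as $D\le n$. Put $\Lambda=\log n+16$. Since $h\le C$ and $H\le nC$, the load is then at most $\frac32C\Lambda$. Draw the placements of the activities independently, as in~\cite{RT}. By the Chernoff bound, the load at a given time exceeds $3.2\,C\Lambda$ with probability at most
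\[
\exp\bigl(\Lambda\,(1.7-3.2\ln(32/15))\bigr)\le2^{-\Lambda}<\frac1{2n}.
\]
The peak load is reached at one of at most $2n$ possible starts, so some outcome fits in capacity $3.2\,C\Lambda$.\qed
\end{proof}

\section{Worst-Case Instances}

The following instances are nested, like those used for the linear program in~\cite{CGKN}. At each stage, a total height of almost $3C$ has to choose between two smaller instances.

\begin{theorem}\label{th:lower}
Let $C\ge h\ge1$ and $d\ge0$ be integers, and let $N=\lceil3C/h\rceil-1$. There is an instance with $N(2^d-1)$ activities of height $h$ that the checker accepts with capacity $C$, and for which $\OPT\ge d\,\lceil N/2\rceil\,h$.
\end{theorem}

\begin{proof}
We build an instance $T_d$ together with a \emph{span}, an integer interval containing all its placements. The instance $T_0$ is empty and has a span of length $1$. Suppose that $T_d$ has a span of length $L$. Put $p=4CL$ and $\delta=(2C-1)L$, so that $p=2\delta+2L$. The instance $T_{d+1}$ consists of:
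\begin{enumerate}
\item two copies of $T_d$, with spans $[-\delta-L,-\delta)$ and $[\delta,\delta+L)$;
\item $N$ new activities of height $h$, with $p_a=p$, $\underline{e_a}=-\delta$ and $\overline{s_a}=\delta$.
\end{enumerate}
Its span is $[-\delta-p,\delta+p)$.

A new activity that starts no later than $-\delta-L$ covers the left span. One that starts later covers the right span. In any schedule, one of the two spans is therefore covered by at least $\lceil N/2\rceil$ new activities. By induction, some time point in the span of $T_d$ has load at least $d\lceil N/2\rceil h$.

We now verify (\ref{eq:ER}) by induction. Let $x\le p$ be the minimum intersection of a new activity with $[t_1,t_2]$.

\paragraph{Case 1: $x=0$.}
Each copy contributes at most $C$ times the length of the part of $[t_1,t_2]$ inside its span. The two spans are disjoint, so (\ref{eq:ER}) holds.

\paragraph{Case 2: $x>0$.}
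Then $t_2-t_1\ge2\delta+2x=p-2L+2x$. Each copy contributes at most $CL$, and $Nh\le3C-1$. The slack in (\ref{eq:ER}) is at least
\[
C(p-2L+2x)-(3C-1)x-2CL=(C-1)(p-x)\ge0 .
\]
This proves the theorem.\qed
\end{proof}

We can now answer the first question.

\begin{corollary}\label{cor}
Let $\Gamma(n)$ be the gap of the checker. For $0<\varepsilon\le1$, let $\Gamma_\varepsilon(n)$ be its gap on instances with $h\le\varepsilon C$.
\begin{enumerate}
\item $2\log n-6\le\Gamma(n)\le3.2\log n+52$.
\item $\frac32\log n-O_\varepsilon(1)\le\Gamma_\varepsilon(n)\le(\frac32+8\varepsilon)\log n+31$.
\item For $n\ge C$, the largest $\OPT$ among instances with at most $n$ unit-height activities accepted with capacity $C$ is $\frac32C\log(n/C)\pm O(C+\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are trivial if $H<C$, and follow from Theorem~\ref{th:upper} otherwise. For the lower bounds, apply Theorem~\ref{th:lower} with $d=\lfloor\log(n/N+1)\rfloor\ge\log(n/N)-1$. For item~1, take $h=C-1$ with $C\ge4$. Then $N=3$ and $\OPT\ge2d(C-1)$, and we let $C$ tend to infinity. For items~2 and~3, take $h=1$. Then $N=3C-1$ and $\OPT\ge d\lfloor3C/2\rfloor$. In item~2, choose the least even $C\ge1/\varepsilon$.\qed
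\end{proof}

Thus both logarithmic terms of (\ref{eq:main}) are needed. Item~2 shows that the coefficient $\frac32$ cannot be lowered, and item~1 shows that a term of order $h\log n$ cannot be dropped.

\section{Comparison and Future Work}

We turn to the second question. The ER filtering rule moves a bound of an activity only if fixing the activity at that bound violates (\ref{eq:ER})~\cite{BLN,DP13}.

\begin{proposition}\label{prop:filter}
If the checker accepts with capacity $C$, then it accepts with capacity $C+jh$ after any $j$ activities have been fixed. In particular, ER filtering removes no value at capacity $C+h$, and its gap is $\Theta(\log n)$.
\end{proposition}

\begin{proof}
A fixed activity contributes at most $h(t_2-t_1)$ to (\ref{eq:ER}), which gives the first two claims. The gap is at most $\Gamma(n)$, because ER includes the checker. For the lower bound, use the unit-height instances of Theorem~\ref{th:lower} at capacity $C+1$.\qed
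\end{proof}

For large $C$, the same instances show that filtering does not even lower the constant $\frac32$.

TTEF~\cite{V} uses a weaker energy count, given explicitly in~\cite[Sect.~3]{SFS}. On an interval $[t_1,t_2]$, it counts at most $\MI{t_1}{t_2}{a}$ for each activity. If $\underline{s_a}<t_1$ and $t_2<\overline{e_a}$, it counts only the mandatory part. It moves a bound only if placing that one activity at the bound overloads such a count.

\begin{proposition}\label{prop:ttef}
There is an instance with $n$ unit-height activities and $\OPT\ge n/2$ on which Time-Table and TTEF neither fail nor remove any value at capacity $2$. Their gap is therefore $\Theta(n)$.
\end{proposition}

\begin{proof}
For $1\le i\le n$, give activity $i$ the processing time $2^i$ and $\underline{e_i}=\overline{s_i}=0$. Every placement contains time $-1$ or time $0$, so $\OPT\ge n/2$. All mandatory parts are empty, so Time-Table does nothing.

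An interval receives a positive contribution only if it has the form $[-x,y]$ with $x,y>0$. By symmetry let $x\ge y$. The activities counted by TTEF satisfy $2^i\le x$. The longest of them contributes at most $y$, and the others together contribute less than $x$. The count is thus at most the length $x+y$. Placing one activity adds at most the length of the interval, so no overload appears at capacity $2$.\qed
\end{proof}

On this instance the checker refutes every capacity below $n/2$, using the single interval $[-1,1]$. The energy that TTEF misses comes from activities with $\underline{s_a}<t_1<\min(\underline{e_a},\overline{s_a})$. This is the third case in Derrien and Petit's analysis of the minimum intersection~\cite{DP13}. Table~\ref{tab} summarizes the results. They are consistent with the experiments of~\cite{DP13}, although worst-case bounds do not predict behaviour on random instances.

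\begin{table}[ht]
\centering
\caption{Worst-case ratio $\OPT/C$ for $n$ activities with $h\le C$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Test & Lower bound & Upper bound\\\hline
Time-Table, with or without TTEF & $n/4$ & $n$\\
ER checker & $2\log n-6$ & $3.2\log n+52$\\
ER checker, $h\le\varepsilon C$ & $\frac32\log n-O_\varepsilon(1)$ & $(\frac32+8\varepsilon)\log n+31$\\
ER checker and ER filtering & $\Omega(\log n)$ & $3.2\log n+52$\\\hline
\end{tabular}
\end{table}

The leading constant remains open when heights are comparable with the capacity. Theorem~\ref{th:lower} suggests that it is $2$, and reaching this value from Lemma~\ref{lem:frac} would require a sharper rounding. Also, our proof goes through a linear program of pseudo-polynomial size. A direct combinatorial construction of the schedule would turn the guarantee of the checker into a scheduling heuristic.

\begin{thebibliography}{99}
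\bibitem{AB} A.~Aggoun, N.~Beldiceanu. Extending CHIP in order to solve complex scheduling and placement problems. \emph{Math. Comput. Modelling} 17(7):57--73, 1993.
\bibitem{BK} N.~Bansal, J.~Kulkarni. Minimizing flow-time on unrelated machines. \emph{STOC}, 2015.
\bibitem{BLN} P.~Baptiste, C.~Le~Pape, W.~Nuijten. Satisfiability tests and time-bound adjustments for cumulative scheduling problems. \emph{Ann. Oper. Res.} 92:305--333, 1999.
\bibitem{CPSJ} J.~Carlier, E.~Pinson, A.~Sahli, A.~Jouglet. An $O(n^2)$ algorithm for time-bound adjustments for the cumulative scheduling problem. \emph{Eur. J. Oper. Res.} 286, 2020.
\bibitem{CSJP} J.~Carlier, A.~Sahli, A.~Jouglet, E.~Pinson. A faster checker of the energetic reasoning for the cumulative scheduling problem. \emph{Int. J. Prod. Res.} 60, 2022.
\bibitem{CMS} L.~Chen, N.~Megow, K.~Schewior. An $O(m^2\log m)$-competitive algorithm for online machine minimization. arXiv:1506.05721, 2015.
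\bibitem{CGKN} J.~Chuzhoy, S.~Guha, S.~Khanna, J.~Naor. Machine minimization for scheduling jobs with interval constraints. \emph{FOCS}, pages 81--90, 2004.
\bibitem{DP13} A.~Derrien, T.~Petit. The energetic reasoning checker revisited. arXiv:1310.5564, 2013.
\bibitem{DP14} A.~Derrien, T.~Petit. A new characterization of relevant intervals for energetic reasoning. \emph{CP}, 2014.
\bibitem{ELT} J.~Erschler, P.~Lopez, C.~Thuriot. Scheduling under time and resource constraints. \emph{IJCAI Workshop on Manufacturing Scheduling}, 1989.
\bibitem{FB} E.~B.~Fern\'andez, B.~Bussell. Bounds on the number of processors and time for multiprocessor optimal schedules. \emph{IEEE Trans. Comput.} C-22(8):745--751, 1973.
\bibitem{KK} N.~Karmarkar, R.~M.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{FOCS}, 1982.
\bibitem{LBC} A.~Letort, N.~Beldiceanu, M.~Carlsson. A scalable sweep algorithm for the cumulative constraint. \emph{CP}, 2012.
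\bibitem{LLW} F.-H.~Liu, H.-H.~Liu, P.~W.~H.~Wong. Non-preemptive scheduling in a smart grid model and its implications on machine minimization. arXiv:1602.06659, 2016.
\bibitem{MS} M.~Mohammadi, M.~R.~Salavatipour. Approximation algorithms for machine minimization. \emph{ESA}, LIPIcs 388, article 136, 2026.
\bibitem{OQ} Y.~Ouellet, C.-G.~Quimper. A $O(n\log^2n)$ checker and $O(n^2\log n)$ filtering algorithm for the energetic reasoning. \emph{CPAIOR}, 2018.
\bibitem{RT} P.~Raghavan, C.~D.~Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7(4):365--374, 1987.
\bibitem{SFS} A.~Schutt, T.~Feydy, P.~J.~Stuckey. Explaining time-table-edge-finding propagation for the cumulative resource constraint. arXiv:1208.3015, 2012.
\bibitem{V} P.~Vil\'{\i}m. Timetable edge finding filtering algorithm for discrete cumulative resources. \emph{CPAIOR}, 2011.
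\end{thebibliography}

\end{document}
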